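# A SHORT PROOF OF THE NOISY BOUNDARY LAW FOR BAYESIAN QUADRATIC NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much analysis is needed to find the expected risk of a Bayesian quadratic network whose teacher has low rank? Anonymous (2026) obtained the leading Gibbs and posterior-mean risks for a Gaussian factor prior and width $m\ge d+1$. We give a short proof of that theorem, including its uniformity in the regularization. A diagonal rescaling shows that the prior weight has a pointwise limit and a global polynomial bound. Comparing the posterior energy on the unit ball with its value far away then bounds the risk on every training set. The central limit theorem finishes the proof, which needs no local chart, integration by parts, or Gaussian coupling. Replacing one lemma extends the result to every width above the teacher rank and to compactly supported priors. This proves the local-prior conjecture of the same paper.

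## 1 INTRODUCTION

A quadratic network with weights $W\in\mathbb R^{d\times m}$ predicts through $A=WW^\top$. A teacher of rank $r<d$ lies on the boundary of the positive semidefinite (PSD) cone, where the prior affects even the leading term of the risk. The boundary law of Anonymous (2026, Theorem 3.1) identifies this term at any temperature and under weight decay of order $n^{-1/2}$. At matched temperature and without added decay, it yields

$$\mathbb E R_{\rm mean}=\frac{\sigma^2}{n}\{p+\alpha(d-r)\}+o(n^{-1}),\qquad p=\frac{d(d+1)}2,\quad \alpha=\frac{m-d-1}{2}. \tag{1}$$

We reprove the full law by an elementary argument, given completely in Appendix A.

**Why a posterior limit is not enough.** A posterior risk is a ratio of two random integrals. Averaging it over training sets requires a bound that survives when the denominator is small or the design is degenerate. This is the main difficulty in the theorem.

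**Two observations.** First, multiplying the inactive rows and columns of $A$ by $n^{1/4}$ removes the degeneracy of its determinant. Dominated convergence then applies on the whole matrix space. Second, the moment bound can be very crude. We measure how atypical a training set is by one statistic $S_n$, all of whose moments are bounded in $n$. Any polynomial in $S_n$ is an adequate bound for the scaled risk, and two inequalities for the energy supply one.

**What the proof adds to prior work.** The only earlier proof we know is Appendix C of Anonymous (2026). We keep its exact quadratic expansion, its use of the Wishart density, and its sequential approach to uniformity. We also keep its idea that the Gaussian prior controls degenerate designs. Table 1 lists the steps that change.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Limit of posterior moments | Local Schur-complement chart, then removal of its complement by higher moments | Dominated convergence on the whole space |
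| Well-conditioned designs | Integration by parts along rays, with PSD boundary terms | Inequality (12) |
| Degenerate designs | A second integration by parts, an induction, and a separate expectation estimate | Inequality (13), feeding the same bound |
| Averaging over data | Coupling of the conditionally Gaussian score | Central limit theorem |

Table 1: The two proofs of Theorem 3.1.

Combining weak convergence with a tail bound and a lower bound on the normalizer is the classical scheme of Ibragimov & Has'minskii (1981), developed further by Yoshida (2011). Ogihara (2013, Theorem 2) gives such a moment bound for a bounded parameter set and a prior bounded below. Our bound is a deterministic version of this idea for an unbounded cone and a prior that may vanish at the truth.

Bochkina & Green (2014) prove posterior limits in probability at orthant boundaries. Six & Rouchon (2016) expand Laplace integrals at rank-deficient quantum states, where the log-likelihood has a nonzero normal derivative. None of these results is an input to our proof.

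## 2 MODEL AND PREDICTION RISK

Let $\mathbb S_d$ be the space of symmetric $d\times d$ matrices. Inner products and unmarked norms are Frobenius. The training data are

$$X_i=\frac{x_ix_i^\top-I_d}{\sqrt2},\qquad y_i=\langle X_i,A_*\rangle+\epsilon_i,\qquad 1\le i\le n,$$

where all $x_i\sim\mathcal N(0,I_d)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are independent. The features satisfy $\mathbb E\langle X_i,H\rangle^2=\|H\|^2$ for $H\in\mathbb S_d$. Choose a basis in which the fixed teacher is $A_*=\operatorname{diag}(A_+,0_h)$, with $A_+\succ0$ of size $r$. Put

$$h=d-r,\qquad l=m-r,\qquad q=dr-r(r-1)/2.$$

Matrix blocks refer to this splitting. When $r=0$, empty blocks are omitted and empty determinants equal one. The tangent space $\{B\in\mathbb S_d:B_{22}=0\}$ has dimension $q$, and $B_T$ denotes the orthogonal projection of $B$ onto it.

Let $L_n(A)=n^{-1}\sum_i(y_i-\langle X_i,A\rangle)^2$. For $\beta,\gamma>0$ and $u\ge0$, the posterior on $\mathbb R^{d\times m}$ is

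$$\pi_n(\mathrm dW)\propto e^{-\gamma\|W\|^2/2}\exp\!\Big[-n\beta\Big\{L_n(WW^\top)+\frac{2u}{\sqrt n}\|W\|^2\Big\}\Big]\,\mathrm dW. \tag{2}$$

With $A=WW^\top$, its Gibbs, mean-predictor, and inactive risks are

$$R_G=\mathbb E_{\pi_n}\|A-A_*\|^2,\qquad R_{\rm mean}=\|\mathbb E_{\pi_n}A-A_*\|^2,\qquad R_\perp=\mathbb E_{\pi_n}\operatorname{tr}(A_{22}^2).$$

Both $R_{\rm mean}$ and $R_\perp$ are at most $R_G$. The score and the sensing operator are

$$Z_n=n^{-1/2}\sum_i\epsilon_iX_i,\qquad \mathcal I_nH=n^{-1}\sum_i\langle X_i,H\rangle X_i.$$

Besides the basic limit theorems of probability, we use two textbook facts.

- **Gram formula** (Muirhead, 1982, Theorem 2.1.14). For $b\ge a$, the map $Y\mapsto YY^\top$ sends Lebesgue measure on $\mathbb R^{a\times b}$ to a positive multiple of $(\det P)^{(b-a-1)/2}\mathbf 1_{\{P\succ0\}}\,\mathrm dP$.
- **Moments of sums** (from the Marcinkiewicz–Zygmund inequality; Chow & Teicher, 1997, Section 10.3). If $\xi_i$ are i.i.d. and centered, $j\ge2$, and $\mathbb E|\xi_1|^j<\infty$, then $\sup_n\mathbb E|n^{-1/2}\sum_{i\le n}\xi_i|^j<\infty$.

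## 3 THE BOUNDARY LAW FROM A DETERMINISTIC RISK BOUND

Let $Z\sim\mathcal N(0,\sigma^2\mathrm{Id})$ on $\mathbb S_d$, and write $Z_\perp=Z_{22}$. Given $Z$, draw $D\in\mathbb R^{h\times l}$ from the density

$$p_{u,Z_\perp}(D)\propto\exp\big[-\beta\{\|DD^\top\|^2+2\langle uI_h-Z_\perp,DD^\top\rangle\}\big]. \tag{3}$$

Set $M=DD^\top$ and $\bar M=\mathbb E[M\mid Z]$, and define

$$C_G(u)=\mathbb E\|M\|^2,\qquad C_{\rm mean}(u)=\mathbb E\|\bar M\|^2.$$

**Theorem 3.1** (boundary law; Anonymous, 2026)**.** *Fix $0\le r<d$, $m\ge d+1$, and $\beta,\sigma,\gamma>0$. As $n\to\infty$, the risks of the posterior (2), averaged over training sets, satisfy*

$$n\mathbb ER_G\to q\sigma^2+\frac q{2\beta}+ru^2+C_G(u), \tag{4}$$

$$n\mathbb ER_{\rm mean}\to q\sigma^2+ru^2+C_{\rm mean}(u), \tag{5}$$

$$n\mathbb ER_\perp\to C_G(u). \tag{6}$$

*Each limit is uniform for $u$ in compact subsets of $[0,\infty)$.*

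The passage to expectations rests on one estimate, in terms of

$$S_n=1+\|Z_n\|+\sqrt n\,\|\mathcal I_n-\mathrm{Id}\|_{\rm op}+L_n(A_*).$$

**Proposition 3.2** (risk bound on every training set)**.** *In the setting of Theorem 3.1, for each $\bar u<\infty$ there is a constant $C$ such that*

$$nR_G\le C S_n^{12} \tag{7}$$

*for every $n\ge1$, every training set, and every $u\in[0,\bar u]$.*

**Mechanism and proof.** In the variable $B=\sqrt n(A-A_*)$, the posterior is a determinant weight times the exponential of a quadratic. After normalization, the weight converges to a function of $B_{22}$ alone. The limit therefore splits into a tangent Gaussian and the law of $M$.

For (7), compare $\sqrt n$ with $2S_n$. If $\sqrt n$ is larger, the design is well conditioned and the loss confines $B$. If it is smaller, the prior confines $B$ at a cost polynomial in $n$, and hence polynomial in $S_n$. In both cases the energy grows at least linearly in $\|B\|$, which is all that the moment bound needs. Appendix A gives the proofs.

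## 4 BEYOND WIDE GAUSSIAN FACTORS: ALL WIDTHS AND LOCAL PRIORS

The condition $m\ge d+1$ enters only through the description of the rescaled prior. Describing that prior in factor coordinates removes the condition and also allows a bounded multiplier.

**Theorem 4.1** (general widths and priors)**.** *Fix $0\le r<\min(d,m)$, $\beta,\gamma>0$, and $\sigma\ge0$. Let $\psi\ge0$ be a bounded Borel function on $\mathbb R^{d\times m}$. Suppose that it is continuous at every point of the orbit $\{W:WW^\top=A_*\}$ and is not identically zero there. Multiply the right side of (2) by $\psi(W)$. Then (7) holds, and (4)–(6) hold uniformly for $u$ in compact subsets of $[0,\infty)$.*

Any continuous, compactly supported prior density $\rho$ that is positive on the orbit is covered: take $\psi=\rho\,e^{\gamma\|W\|^2/2}$. This proves Conjecture A.4 of Anonymous (2026). The choice $\psi=1$ settles the Gaussian widths $r<m\le d$, also left open there.

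**Corollary 4.2** (cost of width)**.** *In Theorem 4.1, let $\sigma>0$ and $\beta=1/(2\sigma^2)$. Then*

$$n\mathbb ER_{\rm mean}\to\sigma^2(p+\alpha h)+ru^2-u\,\mathbb E\operatorname{tr}M. \tag{8}$$

*In particular, (1) holds at $u=0$ for every $m>r$, including widths with $\alpha<0$.*

The proofs are in Appendix B. Its coordinates are a block form of the classical Bartlett decomposition. Related triangular coordinates are used for learning coefficients by Drton et al. (2026, Lemma 4.6), and for a localized population law by Anonymous (2026, Appendices J–K). The additional ingredient here is a coercivity bound valid on the whole coordinate domain. The corollary follows by the Euler–Stein calculation of Anonymous (2026), which we repeat for completeness.

## 5 DISCUSSION AND LIMITATIONS

The proof uses little about the data. It applies unchanged to i.i.d. features with $\mathbb E\langle X_i,H\rangle^2=\|H\|^2$ and independent i.i.d. centered noise of variance $\sigma^2$, provided both have moments of all orders.

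The simplicity costs sharpness in the intermediate estimate. On well-conditioned designs, the original moment bound is quadratic in the score, whereas (7) has degree twelve. This has no effect on the limits. Dimensions and the teacher remain fixed, and we obtain no convergence rate. The separate PSD-estimator and weak-mode results of Anonymous (2026) are not treated here.

## AI USE STATEMENT

The text and proofs were produced by Anthropic's Claude. The proofs have not been formally verified, and none relies on numerical computation.

## A THE BOUNDARY LAW FOR A GAUSSIAN FACTOR PRIOR

Throughout, $0\le u\le\bar u$. Positive constants $c,C$ may change from line to line, but never depend on $n$, $u$, or the data.

### A.1 The rescaled posterior

Put $\delta=n^{-1/2}$, $A=A_*+\delta B$, and

$$a_n=2u+\frac{\gamma\delta}{2\beta},\qquad v_n=Z_n-\frac{a_n}2I_d.$$

Since $\|W\|^2=\operatorname{tr}A$, the full exponent in (2) is $-\beta H_n(B)$ up to an additive constant, where

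$$H_n(B)=n\{L_n(A)-L_n(A_*)\}+a_n\operatorname{tr}B=\langle B,\mathcal I_nB\rangle-2\langle v_n,B\rangle. \tag{9}$$

For a symmetric matrix $Y$, let $\Delta(Y)=(\det Y)^\alpha$ if $Y\succ0$, and $\Delta(Y)=0$ otherwise. The Gram formula sends $\mathrm dW$ to a multiple of $\Delta(A)\,\mathrm dA$. Multiplying the last $h$ rows and columns of $A$ by $\delta^{-1/2}$ is a congruence, so

$$\delta^{-\alpha h}\Delta(A_*+\delta B)=\Delta\begin{pmatrix}A_++\delta B_{11}&\sqrt\delta\,B_{12}\\ \sqrt\delta\,B_{21}&B_{22}\end{pmatrix}=:w_\delta(B). \tag{10}$$

Thus the posterior law of $B$ is proportional to $e^{-\beta H_n}\,\mathrm d\mu_\delta$, where $\mathrm d\mu_\delta=w_\delta(B)\,\mathrm dB$.

The definition of $w_\delta$ also makes sense at $\delta=0$, where it gives $w_0(B)=(\det A_+)^\alpha\Delta(B_{22})$. Since $\alpha=(l-h-1)/2$, the Gram formula shows that

$$\mu_0\ \propto\ \mathrm dB_T\otimes\big(\text{image of }\mathrm dD\text{ under }D\mapsto B_{22}=DD^\top\big),\qquad D\in\mathbb R^{h\times l}. \tag{11}$$

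**Lemma A.1** (rescaled prior)**.** *Let $\delta$ range over $\{0\}\cup\{n^{-1/2}:n\ge1\}$.*

*(a) For all such $\delta$, we have $\mu_\delta(\|B\|\le1)\ge c$ and $\int\|B\|^2e^{-\sqrt{\|B\|}}\,\mathrm d\mu_\delta\le C$.*

*(b) For a polynomial $f$, a self-adjoint operator $\mathcal J$ on $\mathbb S_d$, and $v\in\mathbb S_d$, put*

$$N_f(\delta,\mathcal J,v)=\int f(B)\,e^{-\beta\{\langle B,\mathcal JB\rangle-2\langle v,B\rangle\}}\,\mathrm d\mu_\delta.$$

*Then $N_f$ is finite near, and continuous at, every point $(0,\mathrm{Id},v)$.*

*Proof.* Because $\alpha\ge0$, (10) gives $w_\delta(B)\le C(1+\|B\|)^{\alpha d}$ for all $B$. This proves the second bound in (a).

The function $\Delta$ is continuous at every nonsingular matrix, even when $\alpha=0$. Hence $w_\delta\to w_0$ as $\delta\to0$, outside the null set $\{\det B_{22}=0\}$. For $\mathcal J\succeq\mathrm{Id}/2$ and bounded $v$, the exponential in $N_f$ is at most a constant times $e^{-\beta\|B\|^2/4}$. Dominated convergence proves (b).

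It also gives $\mu_\delta(\|B\|\le1)\to\mu_0(\|B\|\le1)$. These numbers and their limit are positive, since $w_\delta(B)>0$ for $B\succ0$. This proves the first bound in (a). □

### A.2 Proof of Proposition 3.2

Write $S=S_n\ge1$. We have $\|\mathcal I_n\|_{\rm op}\le S$ and $\|v_n\|\le CS$, so $H_n\le CS$ on the unit ball. We next bound $H_n(B)$ from below whenever $A=A_*+\delta B\succeq0$.

If $\sqrt n\ge2S$, then $\|\mathcal I_n-\mathrm{Id}\|_{\rm op}\le1/2$, and the second form of (9) gives

$$H_n(B)\ge\tfrac12\|B\|^2-CS\|B\|\ge\|B\|-CS^2. \tag{12}$$

If $\sqrt n<2S$, then $nL_n(A_*)\le4S^3$ and $\gamma/(4\beta S)\le a_n\le C$. The norm of a PSD matrix is at most its trace, so

$$\|B\|\le\sqrt n(\operatorname{tr}A+\operatorname{tr}A_*)=\operatorname{tr}B+2\sqrt n\operatorname{tr}A_*\le\operatorname{tr}B+CS.$$

Since $L_n(A)\ge0$, the first form of (9) gives

$$H_n(B)\ge-4S^3+a_n\operatorname{tr}B\ge\frac{\gamma\|B\|}{4\beta S}-CS^3. \tag{13}$$

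In either case, taking $T=CS^3$ with $C$ large enough,

$$\beta H_n\le T\ \text{ on the unit ball},\qquad \beta H_n(B)\ge\frac{\|B\|}T-T\ \text{ on the support of }\mu_\delta.$$

By the first inequality and Lemma A.1(a), the normalizer $\int e^{-\beta H_n}\,\mathrm d\mu_\delta$ is at least $ce^{-T}$. By the second, the posterior density with respect to $\mu_\delta$ is then at most $Ce^{2T-\|B\|/T}$. When $\sqrt{\|B\|}\ge2T$, this exponent is at most $\sqrt{\|B\|}-2\sqrt{\|B\|}=-\sqrt{\|B\|}$. Splitting the posterior integral at $\|B\|=4T^2$ gives

$$nR_G=\mathbb E_{\pi_n}\|B\|^2\le16T^4+C\int\|B\|^2e^{-\sqrt{\|B\|}}\,\mathrm d\mu_\delta\le CS^{12}.\qquad\square$$

### A.3 Proof of Theorem 3.1

**Convergence in distribution.** Use regularization $u_n$ at sample size $n$, where $u_n\to u$ in $[0,\bar u]$. The law of large numbers, the central limit theorem, and Slutsky's theorem give

$$(n^{-1/2},\mathcal I_n,v_n)\Rightarrow(0,\mathrm{Id},Z-uI_d).$$

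The three scaled risks are $\mathbb E_{\pi_n}\|B\|^2$, $\|\mathbb E_{\pi_n}B\|^2$, and $\mathbb E_{\pi_n}\|B_{22}\|^2$. Each is a polynomial in finitely many ratios $N_f/N_1$, evaluated at $(n^{-1/2},\mathcal I_n,v_n)$. Also $N_1(0,\mathrm{Id},v)>0$ for every $v$. By Lemma A.1(b) and the continuous mapping theorem, the scaled risks converge in distribution to the corresponding quantities for the random law proportional to

$$e^{-\beta\|B-(Z-uI_d)\|^2}\,\mathrm d\mu_0(B). \tag{14}$$

**Convergence of expectations.** The coordinates of $Z_n$ and $\sqrt n(\mathcal I_n-\mathrm{Id})$ are normalized sums of centered i.i.d. variables with all moments finite. Their moments are therefore bounded in $n$. Jensen's inequality gives the same for $L_n(A_*)=n^{-1}\sum_i\epsilon_i^2$. Hence $\sup_n\mathbb ES_n^{24}<\infty$. By Proposition 3.2, all three scaled risks are bounded in $L^2$. They are uniformly integrable, so their expectations converge.

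**The limits.** By (11), under (14) the block $B_{22}$ has the conditional law of $M$ from (3). The tangent part $B_T$ is Gaussian with mean $Z_T-u\operatorname{diag}(I_r,0)$ and covariance $(2\beta)^{-1}\mathrm{Id}$. The squared norm of this mean has expectation $q\sigma^2+ru^2$, and the covariance has trace $q/(2\beta)$. Apply $\|B\|^2=\|B_T\|^2+\|B_{22}\|^2$ to $B$ and to its conditional mean. This gives the right sides of (4)–(6).

**Uniformity.** Let $g_n(u)$ be one of the scaled expected risks and $g(u)$ its limit. We have shown that $g_n(u_n)\to g(u)$ whenever $u_n\to u$, and the argument applies along any subsequence. If uniformity failed on $[0,\bar u]$, there would be $\varepsilon>0$, $n_j\uparrow\infty$, and $u_j\to u$ with $|g_{n_j}(u_j)-g(u_j)|>\varepsilon$. Pointwise convergence provides $n_j'\uparrow\infty$ with $|g_{n_j'}(u_j)-g(u_j)|<\varepsilon/2$. But $g_{n_j}(u_j)$ and $g_{n_j'}(u_j)$ both tend to $g(u)$, a contradiction. □

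## B GENERAL WIDTHS AND PRIORS

This appendix is not needed for Theorem 3.1.

### B.1 Proof of Theorem 4.1

The posterior of $B$ is again proportional to $e^{-\beta H_n}\,\mathrm d\mu_\delta$, where $\mu_\delta$ is now any positive multiple of the image of $\psi(W)\,\mathrm dW$ under $W\mapsto B$. Appendices A.2 and A.3 use only three facts about these measures: the constraint $A_*+\delta B\succeq0$, the product form (11), and the conclusions of Lemma A.1. They do not use $\sigma>0$. The constraint is automatic, so it suffices to verify the other two facts for a suitable normalization.

**Factor coordinates.** Replace $\psi$ by its Haar average $\bar\psi(W)=\int_{\mathrm O(m)}\psi(WO)\,\mathrm dO$. This leaves the image measure unchanged. The orbit equals $W_*\mathrm O(m)$, where $W_*=\operatorname{diag}(A_+^{1/2},0_{h\times l})$. The assumptions therefore make $\bar\psi$ bounded, continuous at $W_*$, and positive at $W_*$.

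Let $W_1$ consist of the first $r$ rows of $W$, and put $P=W_1W_1^\top$. For almost every fixed $W_1$, an orthogonal matrix carries $W_1$ to $(P^{1/2},0)$ and preserves Lebesgue measure on the remaining rows. Integrate over those rows first, then apply the Gram formula to $W_1$. For every nonnegative measurable $F$ invariant under $W\mapsto WO$, this gives

$$\int F(W)\,\mathrm dW=c\int_{P\succ0}F\begin{pmatrix}P^{1/2}&0\\Y&Y'\end{pmatrix}(\det P)^{(l-1)/2}\,\mathrm dP\,\mathrm dY\,\mathrm dY'.$$

Substitute $P=A_++\delta U$, $Y=\delta V$, and $Y'=\sqrt\delta D$, with $\theta=(U,V,D)\in\mathbb S_r\times\mathbb R^{h\times r}\times\mathbb R^{h\times l}$. We may then take $\mu_\delta$ to be the image of $\omega_\delta(\theta)\,\mathrm d\theta$ under $B_\delta$, where

$$B_\delta(\theta)=\begin{pmatrix}U&P^{1/2}V^\top\\VP^{1/2}&\delta VV^\top+DD^\top\end{pmatrix},\qquad \omega_\delta(\theta)=(\det P)^{(l-1)/2}\,\bar\psi\begin{pmatrix}P^{1/2}&0\\\delta V&\sqrt\delta D\end{pmatrix}$$

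for $P\succ0$, and $\omega_\delta=0$ otherwise.

Use the same formulas at $\delta=0$. For each $\theta$, we have $B_\delta(\theta)\to B_0(\theta)$ and $\omega_\delta(\theta)\to\omega_0$, a positive constant. Since $V\mapsto VA_+^{1/2}$ is a linear isomorphism, $\mu_0$ has the form (11).

**Global coercivity.** Suppose $P\succ0$ and write $B=B_\delta(\theta)$. The diagonal blocks give

$$\|U\|\le\|B\|,\qquad \delta\|V\|^2+\|D\|^2=\operatorname{tr}B_{22}\le\sqrt h\,\|B\|.$$

For $r>0$, the identity $A_+=P-\delta U$ controls $V$ even when $P$ is nearly singular:

$$\lambda_{\min}(A_+)\|V\|^2\le\operatorname{tr}(VA_+V^\top)\le\|VP^{1/2}\|^2+\|U\|\,\delta\|V\|^2\le(1+\sqrt h)\|B\|^2.$$

Together with the explicit formulas and $l\ge1$, these inequalities give, uniformly in $\delta$ and wherever $P\succ0$,

$$\|\theta\|\le C(1+\|B_\delta\|),\qquad \|B_\delta\|\le C(1+\|\theta\|)^2,\qquad \omega_\delta\le C(1+\|\theta\|)^{r(l-1)/2}. \tag{15}$$

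**The conclusions of Lemma A.1.** For $\mathcal J\succeq\mathrm{Id}/2$ and bounded $v$, the exponential in $N_f$ is at most a constant times $e^{-\sqrt{\|B\|}}$. Write $N_f$ and the integral in part (a) in the variable $\theta$. By (15), their integrands are dominated by a fixed polynomial in $\|\theta\|$ times $e^{-c\sqrt{\|\theta\|}}$. This proves the second bound in (a), and dominated convergence proves (b).

Each $\mu_\delta(\|B\|<1)$ is positive, because $B_\delta(0)=0$ and $\omega_\delta>0$ near $\theta=0$. Fatou's lemma gives $\liminf_{\delta\to0}\mu_\delta(\|B\|\le1)\ge\mu_0(\|B\|<1)>0$. This proves the first bound in (a). □

### B.2 Proof of Corollary 4.2

The density (3) has quartic decay in its exponent, so the divergence of $D\,p_{u,Z_\perp}(D)$ integrates to zero. By homogeneity,

$$\mathbb E[\|M\|^2\mid Z]+\langle uI_h-Z_\perp,\bar M\rangle=\frac{hl}{4\beta}. \tag{16}$$

Cauchy–Schwarz then gives $\mathbb E[\|M\|^2\mid Z]\le\|Z_\perp-uI_h\|^2+hl/(2\beta)$. The derivative of $\bar M$ with respect to $Z_\perp$ is $2\beta\operatorname{Cov}(M\mid Z)$. Thus $\bar M$ and its derivative grow at most polynomially, and Gaussian integration by parts yields

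$$\mathbb E\langle Z_\perp,\bar M\rangle=2\beta\sigma^2\{C_G(u)-C_{\rm mean}(u)\}.$$

Average (16) and use $2\beta\sigma^2=1$ to obtain $C_{\rm mean}(u)=\sigma^2hl/2-u\,\mathbb E\operatorname{tr}M$. Since $q+hl/2=p+\alpha h$, substitution in (5) proves (8). □
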